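\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\setcitestyle{authoryear,round,semicolon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ul}{\underline{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{PC-Poisson: Prompt Compression in Input-Sparsity Time\\ via a Concave Extension of Log-Determinant Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long prompt can be compressed by selecting sentences that maximize coverage, log-determinant diversity and relevance, minus a token penalty, under a token budget. However, the greedy solver proposed for this objective certifies only half of the utility, and it takes polynomially longer than reading the sentence embeddings. We propose PC-Poisson, a randomized algorithm that removes both limitations. For every fixed accuracy, its running time is nearly linear in the number of nonzero input entries, whatever the embedding dimension and the size of the solution. For embeddings of norm at most one, its expected value is at least
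\[
(1-1/e)\,U_{\mathrm{cov}}(O)+0.827\,U_{\mathrm{div}}(O)+U_{\mathrm{rel}}(O)-\ell(O),
\]
up to an arbitrarily small loss in each utility coefficient, where $O$ is an optimal selection and $\ell$ is the penalty. In particular, $\log\det(I+K_S)$ can be maximized well beyond the greedy bound $1-1/e$ in input-sparsity time. The exact diversity coefficient is $\E\log_2(1+N)$ for a Poisson variable $N$ of mean one. The diversity term may be any weighted sum of log-determinants, and for this class no utility coefficient can be improved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proof shows that the objective becomes concave when sentences are drawn with Poisson multiplicities, and that its whole gradient can be estimated from a few sparse ridge regressions.
\end{abstract}

\section{Introduction}

Large language models are often given prompts that are expensive to process and of which they use only a part \citep{liu2024}. Prompt compression shortens the input before inference \citep{jiang2023,pan2024}. A compressor must meet two requirements. First, it should keep as much useful content as the budget permits. Second, it should cost much less than the inference it saves, and ideally little more than reading its input.

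The PC-SubMax framework of \citet{zhang2026} makes the first requirement precise. It scores a set of sentences by lexical coverage, query relevance and the diversity $\log\det(I+K_S)$, where $K$ is the Gram matrix of unit-norm embeddings, and it subtracts a token penalty. The same log-determinant measures information gain for Gaussian processes \citep{srinivas2010} and is the criterion of Bayesian D-optimal design. We ask how well this objective can be optimized, and how fast.

\subsection{Related Work}

The Regularized Greedy+Max (RGM) algorithm of \citet{zhang2026} retains half of the utility of any feasible set, minus its penalty. It takes $O(n^2d+n\kappa^3)$ time for $n$ sentences of bounded length, embedding dimension $d$ and maximum solution size $\kappa$. Those authors leave the cost of the kernel and of the diversity marginals to future work.

For general monotone submodular functions, the best ratio is $1-1/e$ \citep{nemhauser1978,feige1998}. Under a knapsack constraint it can be approached with nearly linearly many oracle queries \citep{ene2019}. Under a matroid constraint, an additional modular term can be kept in full \citep{sviridenko2017,feldman2021}. For log-determinants, incremental Cholesky factorization implements greedy selection in $O(n\kappa(\kappa+d))$ time \citep{chen2018}, and lazy or approximate evaluation gives further practical savings \citep{han2017,hemmi2022}. Another line of work approximates the determinant itself \citep{nikolov2015,singh2020,laddha2026}. For the compression objective, these approaches have three limitations.

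\begin{enumerate}[leftmargin=*]
\item \textit{Expensive marginals.} Few queries do not imply little time. A direct evaluation of one diversity marginal costs about $d\min\{\kappa,d\}$ operations, while the embedding has only $d$ entries.
\item \textit{A generic diversity coefficient.} Oracle methods treat diversity as an arbitrary submodular function. Curvature bounds \citep{sviridenko2017} do not help in the worst case, because repeated sentences drive the curvature to one.
\item \textit{Determinant guarantees that do not transfer.} A factor $e^{\kappa}$ in the determinant \citep{nikolov2015} is an additive loss of $\kappa$ in its logarithm. This exceeds the largest possible diversity, which is $\kappa\log2$.
\end{enumerate}

We address these limitations with \textbf{PC-Poisson}, which replaces greedy selection by concave maximization. Table~\ref{tab:compare} compares the guarantees. The contributions are the following.

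\begin{itemize}[leftmargin=2em]
\item \textbf{A concave extension with a sharp constant.} We prove that the expected log-determinant under independent Poisson multiplicities is concave in the rates. At integral points it retains the fraction $\gamma=0.8272\ldots$ of the diversity, in every dimension.
\item \textbf{Selection in input-sparsity time.} We optimize and round the extension in nearly linear time, with arbitrary sentence costs and penalties. No kernel matrix is formed and no matrix is factorized. To our knowledge, no constant ratio for log-determinant diversity has been published with this running time.
\item \textbf{Simultaneously optimal coefficients.} One output attains $1-1/e$ for coverage, $\gamma$ for diversity and $1$ for relevance. When the diversity may combine several kernels, each coefficient is best possible. The same guarantee holds under any matroid constraint in polynomial time.
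\end{itemize}

Appendix~\ref{app:related} credits the tools we borrow. Appendices~\ref{app:proofs}--\ref{app:time} contain all proofs.

\begin{table}[!htbp]
\centering\small
\caption{Utility coefficients and time for one kernel of dense unit-norm embeddings, bounded sentence lengths and fixed accuracy. Arbitrarily small losses are omitted.}
\label{tab:compare}
\begin{tabular}{llcccl}
\toprule
Method & Constraint & Coverage & Diversity & Relevance & Time\\
\midrule
\citet{zhang2026} & knapsack & $0.5$ & $0.5$ & $0.5$ & $O(n^2d+n\kappa^3)$\\
Cholesky greedy (no penalty) & cardinality & $0.632$ & $0.632$ & $0.632$ & $O(n\kappa(\kappa+d))$\\
\citet{sviridenko2017} & matroid & $0.632$ & $0.632$ & $1$ & polynomial\\
\textbf{PC-Poisson} & knapsack & $0.632$ & $0.827$ & $1$ & $\widetilde O(nd)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

We first recall the property of submodular functions that we use, and then state the compression problem. Logarithms are natural unless a base is shown.

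\begin{definition}[Chain weights]
Let $f$ be a monotone submodular set function with $f(\emptyset)=0$, and let $O=\{i_1,\dots,i_k\}$ be an ordered set. The \textit{chain weight} of $i_j$ is $f(\{i_1,\dots,i_j\})-f(\{i_1,\dots,i_{j-1}\})$.
\end{definition}

Chain weights are non-negative and sum to $f(O)$. By submodularity, $f(S)$ is at least the total chain weight of $S$ for every $S\subseteq O$.

\begin{definition}[Compression utility]\label{def:utility}
Let $\V=\{1,\dots,n\}$ index the sentences. Sentence $i$ has a word set $W_i$, a relevance $r_i\ge0$ and real embedding vectors $z_{i,1},\dots,z_{i,R}$ with $\|z_{i,\nu}\|^2\le\sigma$, where $\sigma>0$. Given word weights $\omega_w\ge0$ and kernel weights $\lambda_\nu\ge0$, the utility is $U=U_{\mathrm{cov}}+U_{\mathrm{div}}+U_{\mathrm{rel}}$, where
\[
U_{\mathrm{cov}}(S)=\sum_{w\in\bigcup_{i\in S}W_i}\omega_w,\qquad
U_{\mathrm{div}}(S)=\sum_{\nu=1}^R\lambda_\nu\log\det\Big(I+\sum_{i\in S}z_{i,\nu}z_{i,\nu}^\top\Big),\qquad
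U_{\mathrm{rel}}(S)=\sum_{i\in S}r_i.
\]
\end{definition}

By Sylvester's identity, each determinant equals $\det(I+K_S)$ for the corresponding Gram matrix. The utility of \citet{zhang2026} has $R=1$ and $\sigma=1$. Several kernels can represent several encoders or topics. We drop the index $\nu$ when discussing one kernel, and we write $u_i=U(\{i\})$. The model has two further parts.

\begin{itemize}[leftmargin=2em]
\item \textbf{Budget and Penalty:} Sentence $i$ has a positive integer cost $c_i$ and a penalty $\ell_i\ge0$, which need not be related. Both are additive over sets. The budget is an integer $B$.
\item \textbf{Input Size:} Let $M$ be $n+\sum_i|W_i|$ plus the number of nonzero embedding entries. Arithmetic on reals, elementary functions, and uniform, Gaussian and Poisson samples have unit cost. The notation $\widetilde O$ hides factors polylogarithmic in $M$, $B$, $1+\sigma$, the inverse accuracy and the inverse failure probability.
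\end{itemize}

The problem is to approximate
\begin{equation}\label{eq:problem}
\OPT=\max\{G(S):S\subseteq\V,\ c(S)\le B\},\qquad G(S)=U(S)-\ell(S).
\end{equation}
Our guarantee gives each part of the utility its own coefficient. With $N\sim\Poi(1)$, define
\begin{equation}\label{eq:gamma}
\gamma(\sigma)=\frac{\E\log(1+\sigma N)}{\log(1+\sigma)},\qquad
\Ul=(1-1/e)\,U_{\mathrm{cov}}+\gamma(\sigma)\,U_{\mathrm{div}}+U_{\mathrm{rel}}.
\end{equation}
We have $\gamma(1)=0.8272\ldots$, and $1-1/e<\gamma(\sigma)<1$ for all $\sigma>0$. The goal is a feasible set whose value is nearly $\Ul(O)-\ell(O)$ or more, for every feasible $O$.

\section{PC-Poisson: Prompt Compression via a Concave Extension}\label{sec:method}

The method has two stages. We first extend the utility to a concave function that dominates $\Ul$ and can be rounded without loss. We then maximize this function by multiplicative updates, with nearly linear work per update.

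\subsection{Concave Objective Construction}

Extend $U$ to multiplicity vectors $m\in\mathbb Z_{\ge0}^n$ by treating copies as separate sentences. Thus coverage depends on the support of $m$, each determinant is $\det(I+\sum_im_iz_iz_i^\top)$, and relevance is $\sum_im_ir_i$. The \textit{Poisson extension} is
\[
P(x)=\E\,U(N_1,\dots,N_n),\qquad N_i\sim\Poi(x_i)\text{ independent},\quad x\in\mathbb R_{\ge0}^n.
\]

\paragraph{Concavity.}
Submodularity says that the Hessian of $P$ has non-positive entries. For a log-determinant, the negated Hessian is also an average of sums of entrywise powers of Gram matrices, so it is positive semidefinite.

\begin{lemma}\label{lem:concave}
The function $P$ is smooth and concave, and $P(0)=0$. For all $i,j$, we have $0\le\partial_iP\le u_i$ and $-u_i\le\partial_i\partial_jP\le0$.
\end{lemma}

\paragraph{Value at Integral Points.}
Poisson sampling from a set omits some sentences and repeats others. The next lemma shows that the relative loss in diversity is largest for orthogonal embeddings.

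\begin{lemma}\label{lem:sharp}
If $\|z_i\|^2\le\sigma$ for all $i$ and the $N_i$ are independent $\Poi(1)$ variables, then
\[
\E\log\det\Big(I+\sum_iN_iz_iz_i^\top\Big)\ge\gamma(\sigma)\log\det\Big(I+\sum_iz_iz_i^\top\Big).
\]
Consequently, $P(\one_S)\ge\Ul(S)$ for every $S\subseteq\V$.
\end{lemma}

\paragraph{Rounding.}
The output must be a set, without repeated sentences. Standard dependent rounding produces one without evaluating the utility.

\begin{lemma}\label{lem:round}
Let $x\in[0,1]^n$ be supported on a union of disjoint classes. In $O(n\log n)$ time one can draw a set $Q$ with $\Pr[i\in Q]=x_i$ and $\E\,U(Q)\ge P(x)$. For every class $C$, it always holds that $|Q\cap C|\le\lceil\sum_{i\in C}x_i\rceil$, and that $Q\cap C$ without its most expensive member costs at most $\sum_{i\in C}c_ix_i$.
\end{lemma}

The three lemmas reduce sentence selection to a concave program.

\begin{theorem}\label{thm:extension}
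Let $S$ be any random subset of $\V$ with marginals $x$, and let $Q$ be drawn from $x$ by Lemma~\ref{lem:round}. Then
\[
\E\,G(Q)\ge P(x)-\ell\cdot x\ge\E\,[\Ul(S)-\ell(S)].
\]
If $c\cdot x\le B$ and $x$ is supported on sentences with $c_i\le B$, then also $P(x)-\ell\cdot x\le2\OPT$.
\end{theorem}

\subsection{Sentence Selection Procedure}

Fix $0<\eps\le1/16$. We discard each sentence with $c_i>B$ or $(1-\eps)u_i\le\ell_i$, and return $\emptyset$ if none remains. A retained sentence has $\eps u_i<u_i-\ell_i\le\OPT$, so
\begin{equation}\label{eq:single}
\ell_i<u_i\le\OPT/\eps.
\end{equation}
We maximize the slightly damped objective
\[
F(x)=(1-\eps)P(x)-\ell\cdot x.
\]
The damping excludes solutions in which a very large utility nearly cancels a very large penalty.

\paragraph{Gradient Estimation.}
For one kernel, the $i$th partial derivative is $\E\log(1+z_i^\top A^{-1}z_i)$, where $A=I+\sum_jN_jz_jz_j^\top$. If $y$ is a centered Gaussian vector with covariance $A^{-1}$, then $z_i^\top y$ has variance $z_i^\top A^{-1}z_i$. One such vector therefore serves all sentences at once. Drawing it is a ridge regression, which coordinate descent solves in nearly linear time because the rows have bounded norm. Few draws are needed, by the following dimension-free bound.

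\begin{lemma}\label{lem:moment}
For any rates $x\ge0$ and any fixed vector $z$, the variable $q=z^\top A^{-1}z$ satisfies $\E q\ge z^\top(\E A)^{-1}z$ and $\E q^2\le(1+\sigma)^2(\E q)^2$.
\end{lemma}

\begin{lemma}\label{lem:estimate}
Given $x\in[0,1]^n$ and $\eta,\delta\in(0,1/2)$, one can compute a vector $\widehat\nabla$ and a number $\widehat P$ such that, with probability at least $1-\delta$,
\[
(1-\eta)\nabla P(x)\le\widehat\nabla\le\nabla P(x)\ \text{ coordinatewise},\qquad(1-\eta)P(x)\le\widehat P\le P(x).
\]
The expected time is $\widetilde O((1+\sigma)^5M/\eta^2)$ for $\widehat\nabla$ and $\widetilde O((1+\sigma)^5M/\eta^3)$ for $\widehat P$.
\end{lemma}

A \textit{budget polytope} is given by disjoint, possibly empty classes $C_1,\dots,C_m$ of retained sentences and coefficients $a_i\in(0,1]$. It is the set
\[
\X=\{x\in[0,1]^n:\ x_i=0\text{ outside the classes},\ L_j(x)\le1\text{ for all }j\},\qquad L_j(x)=\sum_{i\in C_j}a_ix_i,
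\]
and we require $c\cdot x\le B$ for all $x\in\X$. Algorithm~\ref{alg:ascent} maximizes $F$ over such a polytope.

\begin{algorithm}[!htbp]
\DontPrintSemicolon
\caption{Poisson Ascent (the index $i$ ranges over the union of the classes)}
\label{alg:ascent}
\KwIn{budget polytope $\X$ with $m$ classes, scale $\Lambda>0$, accuracy $\zeta\in(0,1]$}
\KwOut{a point $x\in\X$ and a lower estimate $v$ of $F(x)$}
$\eta\gets\zeta\eps/(13m)$;\quad $T\gets\lceil\eta^{-4}\log(3n)\rceil$;\quad $w_i\gets\ell_i+\Lambda a_i$;\quad $x_i^1\gets1/(3n)$\;
\For{$t=1,\dots,T$}{
 $g^t\gets(1-\eps)\widehat\nabla$, from Lemma~\ref{lem:estimate} at $x^t$ with accuracy $\eta$\;
 \For{each class $C_j$ and each $i\in C_j$}{
  $\hat g_i^t\gets\min\{g_i^t,\,w_i/\eta\}$;\quad $p_i^t\gets\ell_i+\Lambda a_i\cdot\one[L_j(x^t)>1]$\;
  $x_i^{t+1}\gets\min\big\{1,\ x_i^t\big(1+\eta^3(\hat g_i^t-p_i^t)/w_i\big)\big\}$\;
 }
}
$\bar x\gets\frac1T\sum_{t=1}^Tx^t$;\quad $x\gets\bar x/\max\{1,L_1(\bar x),\dots,L_m(\bar x)\}$\;
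$v\gets(1-\eps)\widehat P-\ell\cdot x$, from Lemma~\ref{lem:estimate} at $x$ with accuracy $\eta$\;
\Return{$(x,v)$}\;
\end{algorithm}

\paragraph{Algorithm Overview.}
Each sentence compares its estimated gain with a price and changes its rate by a small factor. The price is the penalty, plus a surcharge when the class is over budget. Gains are clipped so that the number of rounds is logarithmic in $n$. Clipping distorts the gradient, but submodularity limits the resulting loss.

\begin{lemma}\label{lem:ascent}
Algorithm~\ref{alg:ascent} always returns $x\in\X$. If its estimates satisfy the bounds of Lemma~\ref{lem:estimate}, then $v\le F(x)$. If in addition $\Lambda\ge2\OPT$, then $v\ge\max_{\X}F-\zeta\Lambda$.
\end{lemma}

Let $\Lambda_0$ be the best value of a feasible singleton, so that $\Lambda_0\le\OPT\le n\Lambda_0$. PC-Poisson tries the scales $\Lambda=2^j\Lambda_0$ for $1\le j\le\lceil\log_2n\rceil+1$. One of them lies in $[2\OPT,4\OPT]$. At each scale it calls Algorithm~\ref{alg:ascent} as follows.
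\begin{itemize}[leftmargin=2em]
\item If all costs are equal, it uses one class with $a_i=1/\lfloor B/c_i\rfloor$, and $\zeta=\eps$.
\item If all costs are at most $\eps B$, it uses one class with $a_i=c_i/((1-\eps)B)$, and $\zeta=\eps$.
\item Otherwise, it uses the polytopes produced by the search in Appendix~\ref{app:costs}.
\end{itemize}
It keeps the point with the largest estimate $v$ over all calls, and rounds it by Lemma~\ref{lem:round} with the classes of its polytope.

\begin{theorem}[PC-Poisson guarantee]\label{thm:main}
PC-Poisson always returns a set $Q$ with $c(Q)\le B$. For every feasible set $O$,
\begin{equation}\label{eq:main}
\E\,G(Q)\ge(1-1/e)\,U_{\mathrm{cov}}(O)+\gamma(\sigma)\,U_{\mathrm{div}}(O)+U_{\mathrm{rel}}(O)-\ell(O)-16\eps\max\{U(O),\OPT\}.
\end{equation}
\end{theorem}

If $O$ is optimal, then $\OPT\le U(O)$, and the last term lowers each utility coefficient by $16\eps$.

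\paragraph{Matroid Variant.}
Concavity does not depend on the constraint. If the budget is replaced by an arbitrary matroid, guarantee~\eqref{eq:main} can be attained in time polynomial in $M$ and $1/\eps$, with no dependence on $\sigma$. The proof is in Appendix~\ref{app:proofs}.

\subsection{Computational Complexity Analysis}

Each call of Algorithm~\ref{alg:ascent} estimates $\widetilde O(\eta^{-4})$ gradients and one value. For fixed $\eps$, the number of calls is polylogarithmic. Appendix~\ref{app:time} gives the details.

\begin{theorem}\label{thm:time}
PC-Poisson runs in expected time $\widetilde O\big(C_\eps(1+\sigma)^5M\big)$. Here $C_\eps=\eps^{-12}$ if all costs are equal or all are at most $\eps B$, and $C_\eps=2^{\mathrm{poly}(1/\eps)}$ in general. In particular, for the PC-SubMax objective and fixed $\eps$, the expected time is $\widetilde O(nd+\sum_i|W_i|)$.
\end{theorem}

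\section{Optimality of the Guarantee}

For the utilities of Definition~\ref{def:utility}, nearly linear time achieves the best coefficients available in polynomial time. The lower bounds follow directly from known hardness results for coverage.

\begin{theorem}\label{thm:hard}
Fix $\delta>0$ and a value $\sigma>0$ with rational square root, such as $\sigma=1$. Consider instances with unit costs and $\ell=0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has expected ratio $1-1/e+\delta$ when $U=U_{\mathrm{cov}}$, or expected ratio $\gamma(\sigma)+\delta$ when $U=U_{\mathrm{div}}$.
\end{theorem}

\paragraph{One Kernel.}
The hard diversity instances use many kernels, and we do not claim that $\gamma(\sigma)$ is the best ratio when $R=1$. In that case it is the exact \textit{correlation gap}, the worst ratio between the expected value of independent sampling and that of another distribution with the same marginals. The proof of Theorem~\ref{thm:extension} bounds this ratio below by $\gamma(\sigma)$. For the converse, take $n$ identical vectors of squared norm $\sigma$ and a uniformly random singleton. Its value is $\log(1+\sigma)$, while the value of independent sampling tends to $\E\log(1+\sigma N)$ as $n\to\infty$.

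\section{Conclusion}

The compression objective of \citet{zhang2026} has a concave extension that can be maximized in input-sparsity time. This raises its utility coefficients from $(\frac12,\frac12,\frac12)$ to $(1-\frac1e,\,0.827,\,1)$, which is optimal when several kernels are allowed. RGM is deterministic and accepts any submodular oracle, whereas PC-Poisson is randomized and uses the form of the utility. Our results are asymptotic, the dependence on $\eps$ is large, and we report no experiments. Natural next steps are a practical dependence on $\eps$ and an extension to sentences that contribute several vectors to the same determinant.

\appendix
\section*{Appendix}

\section{Additional Related Work}\label{app:related}

\subsection{Continuous Extensions and Rounding}
The idea of optimizing the outcome of Poisson rounding directly comes from \citet{dughmi2011}, who proved concavity for sums of weighted matroid rank functions, including coverage. \citet{karimi2017} apply stochastic gradient ascent to a concave relaxation of coverage. \citet{liu2022} study a log-determinant under Poisson arrivals and obtain the ratio $1-1/e$ from continuous submodularity.

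The closest approximation result is that of \citet{barman2021}. They determine the optimal ratio for concave functions of coverage counts, which covers our problem for one-dimensional embeddings with entries in $\{0,\sqrt\sigma\}$. The constant $\gamma(\sigma)$ is an instance of their Poisson concavity ratio. What we add is that it holds for arbitrary vectors in any dimension and can be attained in nearly linear time.

Our rounding is pivotal sampling \citep{deville1998}, analyzed as pipage rounding \citep{calinescu2011}. Clipped multiplicative updates are used for positive linear programs by \citet{allenzhu2015}. Appendix~\ref{app:costs} uses color-coding \citep{alon1995} and adapts an idea of \citet{ene2019}: the cheapest way to match the gain of an optimal item costs no more than that item.

\subsection{Randomized Linear Algebra}
Estimating all leverage scores from a few linear systems goes back to \citet{spielman2011}. We draw Gaussian vectors by perturbing a regression problem \citep{papandreou2010} and solve it by randomized coordinate descent \citep{leventhal2010}. \citet{musco2018} use stochastic ridge solvers to estimate spectral sums. The proof of Lemma~\ref{lem:moment} resembles the leave-one-out argument of \citet{mourtada2022}.

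\section{Omitted Proofs for Sections 3 and 4}\label{app:proofs}

We use the Poisson identity $\E[N\phi(N)]=x\,\E\phi(N+1)$ for $N\sim\Poi(x)$. We also use that a concave function $f$ with $f(0)=0$ satisfies $f(tx)\ge tf(x)$ for $t\in[0,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
Write $\Delta_if(m)=f(m+e_i)-f(m)$. For one kernel, let $A=I+\sum_km_kz_kz_k^\top$, $f(m)=\log\det A$ and $q_{ij}=z_i^\top A^{-1}z_j$. The matrix determinant lemma gives $\Delta_if(m)=\log(1+q_{ii})\ge0$ and
\[
\frac{\det(A+z_iz_i^\top+z_jz_j^\top)}{\det A}=(1+q_{ii})(1+q_{jj})-q_{ij}^2.
\]
This also holds for $i=j$, where both sides equal $1+2q_{ii}$. Put $\rho_{ij}=q_{ij}/\sqrt{(1+q_{ii})(1+q_{jj})}$. The matrix $(\rho_{ij})$ is a Gram matrix with $|\rho_{ij}|<1$. For all $i,j$,
\[
-\Delta_i\Delta_jf(m)=-\log(1-\rho_{ij}^2)=\sum_{t\ge1}\frac{\rho_{ij}^{2t}}{t}.
\]
By the Schur product theorem, every matrix $(\rho_{ij}^{2t})_{i,j}$ is positive semidefinite. Hence $(-\Delta_i\Delta_jf(m))_{i,j}$ is positive semidefinite with non-negative entries.

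For coverage, $-\Delta_i\Delta_jU_{\mathrm{cov}}(m)$ is the total weight of the words in $W_i\cap W_j$ that $m$ does not cover. This is again a Gram matrix with non-negative entries. Relevance has zero second differences. So $(\Delta_i\Delta_jU(m))_{i,j}$ is negative semidefinite with non-positive entries. It follows that $0\le\Delta_iU(m)\le\Delta_iU(0)=u_i$, and therefore $-u_i\le\Delta_i\Delta_jU(m)\le0$.

Since $U(m)$ grows at most linearly, the series defining $P$ can be differentiated term by term. This gives $\partial_iP(x)=\E\,\Delta_iU(N)$ and $\partial_i\partial_jP(x)=\E\,\Delta_i\Delta_jU(N)$, including when $i=j$. All claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
For $s\ge0$ and $N\sim\Poi(1)$, let $h(s)=\E\log(1+N(e^s-1))$. By the Poisson identity,
\[
h'(s)=\E\frac{Ne^s}{1+N(e^s-1)}=\E\frac{1}{1+N(1-e^{-s})}.
\]
This decreases strictly from $1$ towards $\E\frac1{1+N}=1-1/e$, which gives the bounds on $\gamma(\sigma)$ stated after~\eqref{eq:gamma}. As $h$ is concave and $h(0)=0$,
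\begin{equation}\label{eq:h}
h(s)\ge\gamma(\sigma)\,s\qquad\text{for }0\le s\le\log(1+\sigma).
\end{equation}

Discard zero vectors. Let $A_i=I+\sum_{j<i}N_jz_jz_j^\top$ and $\bar A_i=\E A_i=I+\sum_{j<i}z_jz_j^\top$. For positive definite $A$, define
\[
\pi_i(A)=\frac1{z_i^\top A^{-1}z_i}=\min\{y^\top Ay:y^\top z_i=1\}.
\]
This is a minimum of linear functions of $A$, so $\E\,\pi_i(A_i)\le\pi_i(\bar A_i)$. Let $s_i=\log(1+1/\pi_i(\bar A_i))$. Then $s_i\le\log(1+\sigma)$, and the determinant lemma gives
\[
\log\det\Big(I+\sum_iz_iz_i^\top\Big)=\sum_is_i,\qquad
\log\det\Big(I+\sum_iN_iz_iz_i^\top\Big)=\sum_i\log\Big(1+\frac{N_i}{\pi_i(A_i)}\Big).
\]
For fixed $k\ge0$, the function $\pi\mapsto\log(1+k/\pi)$ is convex and non-increasing on $(0,\infty)$. Since $N_i$ is independent of $A_i$, Jensen's inequality yields
\[
\E\log\Big(1+\frac{N_i}{\pi_i(A_i)}\Big)\ge\E\log\Big(1+\frac{N_i}{\pi_i(\bar A_i)}\Big)=h(s_i).
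\]
Summing over $i$ and applying~\eqref{eq:h} proves the inequality.

At $x=\one_S$, each word covered by $S$ is covered by the sample with probability at least $1-1/e$, and the expected relevance is $U_{\mathrm{rel}}(S)$. Hence $P(\one_S)\ge\Ul(S)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\mathcal M(x)$ be the expected utility of a set that contains each $i$ independently with probability $x_i$. By the proof of Lemma~\ref{lem:concave}, $U(m)$ is concave in each coordinate. A concave function $\phi$ on $\mathbb Z_{\ge0}$ satisfies $\phi(k)\le\phi(0)+k(\phi(1)-\phi(0))$. So replacing one Poisson coordinate by a Bernoulli coordinate of the same mean does not decrease the expectation. Doing this for every coordinate gives $\mathcal M(x)\ge P(x)$.

Sort each class by non-increasing cost. While a class has two fractional coordinates, take the first two, $i$ and $j$. Move along $e_i-e_j$ or $e_j-e_i$ until one of them is integral, choosing the direction at random so that the expected move is zero. If one fractional coordinate remains, round it up with probability equal to its value. Every step preserves the marginals. The function $\mathcal M$ is linear in each coordinate and has non-positive mixed derivatives, so it is convex along $e_i-e_j$. Therefore $\E\,U(Q)\ge\mathcal M(x)$.

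Consider a prefix $D$ of a sorted class $C$. Its coordinate sum does not change while it contains two fractional coordinates. After that, at most one of its coordinates can change. Hence $|Q\cap D|\le\lceil\sum_{i\in D}x_i\rceil$, and $D=C$ gives the cardinality bound. With $D_t=\{i\in C:c_i>t\}$, the cost of $Q\cap C$ without its most expensive member is
\[
\int_0^\infty\max\{|Q\cap D_t|-1,0\}\,dt\le\int_0^\infty\sum_{i\in D_t}x_i\,dt=\sum_{i\in C}c_ix_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
The first inequality is Lemma~\ref{lem:round}. Lemmas~\ref{lem:concave} and~\ref{lem:sharp} give $P(x)\ge\E\,P(\one_S)\ge\E\,\Ul(S)$, which is the second. For the last claim, round $x$ with a single class. The outcome is empty or is the disjoint union of a feasible set and a feasible singleton. By subadditivity of $U$, its value is at most $2\OPT$.
\end{proof}

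\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $\bar A=\E A$ and $\bar q=z^\top\bar A^{-1}z$. The function $A\mapsto z^\top A^{-1}z=\max_y(2z^\top y-y^\top Ay)$ is convex, so $\E q\ge\bar q$.

Put $y=A^{-1}z$, so that $q=y^\top Ay=\|y\|^2+\sum_jN_j(z_j^\top y)^2$. By the Sherman--Morrison formula, increasing $N_j$ by one divides $z_j^\top y$ by $1+z_j^\top A^{-1}z_j\le1+\sigma$. The Poisson identity now gives
\[
\E q=\E\|y\|^2+\sum_jx_j\,\E\frac{(z_j^\top y)^2}{(1+z_j^\top A^{-1}z_j)^2}\ge\frac{\E\,y^\top\bar Ay}{(1+\sigma)^2}.
\]
By Cauchy--Schwarz, $q^2=(z^\top y)^2\le\bar q\cdot y^\top\bar Ay$. Hence $\E q^2\le(1+\sigma)^2\bar q\,\E q\le(1+\sigma)^2(\E q)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ascent}]
The first two claims are immediate. Assume $\Lambda\ge2\OPT$. Write
\[
\widetilde P=(1-\eps)P,\qquad\Pi(x)=\ell\cdot x+\Lambda\sum_j\max\{L_j(x)-1,0\}.
\]
The function $\Pi$ is convex, and $p^t$ is a subgradient of it at $x^t$. By Theorem~\ref{thm:extension},
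\begin{equation}\label{eq:scale}
F(x)+\eps P(x)\le\Lambda\qquad\text{for all }x\in\X.
\end{equation}
Let $x^*$ maximize $F$ over $\X$, and put $y=(1-\eta)x^*$. Since $F(x^*)\ge F(0)=0$, we have $\ell\cdot x^*\le P(x^*)\le\Lambda/\eps$. Thus $w\cdot y\le\Lambda/\eps+m\Lambda$. By~\eqref{eq:single}, $w_i\le\Lambda/(2\eps)+\Lambda\le\Lambda/\eps$.

\emph{Step 1: regret.} Let $\theta_i^t=\eta^3(\hat g_i^t-p_i^t)/w_i\in[-\eta^3,\eta^2]$ and $\Phi_i(s)=s-y_i\log s$. The function $\Phi_i$ is non-negative on $(0,1]$ and increasing on $[1,\infty)$, so capping a coordinate at one does not increase it. Using $\log(1+\theta)\ge\theta-\theta^2$ for $\theta\ge-1/2$, we get
\[
\Phi_i(x_i^{t+1})\le\Phi_i(x_i^t)-\theta_i^t(y_i-x_i^t)+\eta^4y_i.
\]
Also $\Phi_i(x_i^1)=\frac1{3n}+y_i\log(3n)\le\eta^4T(\frac1{3n}+y_i)$. Sum over $t$, multiply by $w_i/(\eta^3T)$, and sum over $i$. This gives
\begin{equation}\label{eq:regret}
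\frac1T\sum_t(\hat g^t-p^t)\cdot(y-x^t)\le\eta\sum_iw_i\Big(\frac1{3n}+2y_i\Big)\le\frac{4\eta m\Lambda}{\eps}.
\end{equation}

\emph{Step 2: clipping rarely matters.} Call round $t$ \emph{bad for $i$} if $g_i^t>w_i/\eta$ and $x_i^t<y_i$. In such a round, $\theta_i^t\ge\eta^2(1-\eta)$, and the cap is not reached because $y_i\le1-\eta$. So $\log x_i$ increases by at least $\eta^2/2$. In any round it decreases by at most $2\eta^3$, and its net increase over all rounds is at most $\log(3n)\le\eta^4T$. Hence at most $(2\eta^2+4\eta)T\le5\eta T$ rounds are bad for $i$.

Let $y^t$ be $y$ with coordinate $i$ set to zero whenever round $t$ is bad for $i$. By Lemma~\ref{lem:concave}, the set function $S\mapsto\widetilde P(\sum_{i\in S}y_ie_i)$ is monotone and submodular. Each of its chain weights is omitted in at most $5\eta T$ rounds. Therefore
\begin{equation}\label{eq:clip}
\frac1T\sum_t\widetilde P(y^t)\ge(1-5\eta)\widetilde P(y)\ge(1-6\eta)\widetilde P(x^*).
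\end{equation}

\emph{Step 3: concavity.} Since $(1-\eta)\nabla\widetilde P(x^t)\le g^t\le\nabla\widetilde P(x^t)$,
\[
(1-\eta)\widetilde P(y^t)\le\widetilde P((1-\eta)y^t)\le\widetilde P(x^t)+g^t\cdot(y^t-x^t)\le\widetilde P(x^t)+\hat g^t\cdot(y-x^t).
\]
The last inequality holds because $y_i^t\le x_i^t$ whenever $g_i^t>\hat g_i^t$, and because $y^t\le y$. Convexity of $\Pi$ gives $\Pi(x^t)\le\ell\cdot y-p^t\cdot(y-x^t)$. Subtract this bound, average over $t$, and use the concavity of $\widetilde P-\Pi$ together with~\eqref{eq:regret} and~\eqref{eq:clip}:
\[
\widetilde P(\bar x)-\Pi(\bar x)\ge(1-7\eta)\widetilde P(x^*)-\ell\cdot x^*-\frac{4\eta m\Lambda}\eps\ge F(x^*)-\frac{11\eta m\Lambda}\eps=:\tau.
\]

\emph{Step 4: rescaling.} Let $s=\max\{1,L_1(\bar x),\dots,L_m(\bar x)\}$. Since $\tau\le\Lambda$, we have $F(\bar x)\ge\tau+\Lambda(s-1)\ge s\tau$. Hence $F(x)\ge F(\bar x)/s\ge\tau$. As $\tau\ge-\Lambda$, inequality~\eqref{eq:scale} gives $P(x)\le2\Lambda/\eps$. Finally,
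\[
v\ge F(x)-\eta P(x)\ge F(x^*)-13\eta m\Lambda/\eps=F(x^*)-\zeta\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility follows from Lemma~\ref{lem:round}. With equal costs, $|Q|\le\lfloor B/c_i\rfloor$. With costs at most $\eps B$, we have $c(Q)\le(1-\eps)B+\eps B$. Appendix~\ref{app:costs} covers the remaining case.

Let $O'$ be the set of retained sentences of $O$. A discarded sentence of $O$ has marginal value at most $u_i$ under $\Ul$ and penalty at least $(1-\eps)u_i$. Therefore
\begin{equation}\label{eq:clean}
(1-\eps)\Ul(O')-\ell(O')\ge(1-\eps)\Ul(O)-\ell(O).
\end{equation}
Choose the failure parameters so that, with probability at least $1-\eps^2/(2n)$, all estimates are valid and the coloring step of Appendix~\ref{app:costs} succeeds. Assume this event, and consider a scale $\Lambda\in[2\OPT,4\OPT]$. We claim that some call returns
\begin{equation}\label{eq:target}
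v\ge(1-7\eps)\Ul(O')-\ell(O')-2\eps\Lambda.
\end{equation}
With equal or small costs, the polytope contains $(1-\eps)\one_{O'}$. By Lemmas~\ref{lem:concave} and~\ref{lem:sharp}, $F$ is at least $(1-\eps)^2\Ul(O')-\ell(O')$ at this point, so Lemma~\ref{lem:ascent} gives~\eqref{eq:target}. For general costs, the claim is Lemma~\ref{lem:search}.

The point $x$ that is rounded has the largest estimate, so Theorem~\ref{thm:extension} gives conditional expected value at least $F(x)\ge v$. By~\eqref{eq:clean} and~\eqref{eq:target}, this is at least
\[
\Ul(O)-\ell(O)-7\eps U(O)-8\eps\OPT.
\]
This quantity is at most $\OPT$. On the failure event, $G(Q)\ge-n\OPT/\eps$ by~\eqref{eq:single}. Failure therefore lowers the bound by at most $\eps\OPT$, which proves~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof for the matroid variant]
Define $\OPT$ over independent sets. Discard loops and sentences with $(1-\eps)u_i\le\ell_i$. Let $u$ be the largest remaining $u_i$, so that $u\le\OPT/\eps$. Let $F^*$ be the maximum of $F$ over the matroid polytope.

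Each marginal $\Delta_iU(N)$ lies in $[0,u]$ and can be computed in polynomial time. By Hoeffding's inequality, polynomially many samples estimate each coordinate of $\nabla F(x)$ within $\eps^2u/n$. Start at $x=0$. Repeatedly find an independent set $S$ of maximum estimated gradient weight, and replace $x$ by $x'=x+t(\one_S-x)$ with $t=\eps^2/n^2$. Lemma~\ref{lem:concave} gives
\[
F(x')\ge F(x)+t\big(F^*-F(x)-2\eps^2u\big)-t^2n^2u/2\ge F(x)+t\big(F^*-F(x)-3\eps^2u\big).
\]
Since $F^*\le nu$, after $\lceil t^{-1}\log(n/\eps^2)\rceil$ steps we have $F(x)\ge F^*-4\eps^2u\ge F^*-4\eps\OPT$.

Given a convex combination $x$ of independent sets, swap rounding \citep{chekuri2010} returns in polynomial time an independent set $Q$ with marginals $x$ and $\E\,U(Q)\ge\mathcal M(x)$. Hence $\E\,G(Q)\ge F(x)$. Lemma~\ref{lem:sharp} and~\eqref{eq:clean} give $F^*\ge(1-\eps)\Ul(O)-\ell(O)$. Sampling failures are handled as in the previous proof.
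\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Values lie in $[0,\OPT]$, so repetition turns an expected ratio into one that holds with high probability and is smaller by at most $\delta/2$. The first claim follows because maximum coverage is NP-hard to approximate within any constant above $1-1/e$ \citep{feige1998}.

For the second, we use the following theorem of \citet{barman2021}. Let $\varphi$ be non-decreasing and concave on $\mathbb Z_{\ge0}$, with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(j)=o(j)$. Given sets $T_1,\dots,T_n$, element weights $\omega_\nu\ge0$ and an integer $k$, consider maximizing $\sum_\nu\omega_\nu\varphi(|\{i\in S:\nu\in T_i\}|)$ over $|S|=k$. This problem is NP-hard to approximate within any constant above $\min_{j\ge1}\E\varphi(\Poi(j))/\varphi(j)$.

Take $\varphi(j)=\log(1+\sigma j)/\log(1+\sigma)$. The term $j=1$ shows that the minimum is at most $\gamma(\sigma)$. For each element $\nu$, create a one-dimensional kernel of weight $\omega_\nu$, with $z_{i,\nu}=\sqrt\sigma$ if $\nu\in T_i$ and $z_{i,\nu}=0$ otherwise. Then $U_{\mathrm{div}}$ is $\log(1+\sigma)$ times the objective above.
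\end{proof}

\section{An Implementation for Arbitrary Sentence Costs}\label{app:costs}

Rounding can exceed a fractional budget by one sentence, which matters when a sentence is both expensive and valuable. We reserve a constant number of slots for such sentences. Enumerating their contents or their costs would take more than linear time. Instead, we raise the cost limits of the slots one at a time.

\paragraph{Polytopes.}
Let $J=\lceil\eps^{-2}\rceil$ and $\zeta=\eps^3/(16J^2)$. Independently give each retained sentence color $0$ with probability $1-\eps$, and each color $j\in\{1,\dots,J\}$ with probability $\eps/J$. Let $b_0$ be zero or a number $(1-\eps)^kB\ge1/2$ with $k\in\mathbb Z_{\ge0}$. Call $b\in\mathbb Z_{\ge0}^J$ \emph{admissible} if $b_0+\sum_{j\ge1}b_j\le B$. For admissible $b$, the budget polytope $\X(b)$ has the following classes.
\begin{itemize}[leftmargin=2em]
\item Class $0$ contains the sentences of color $0$ with $c_i\le\eps b_0$, and has $a_i=c_i/((1-\eps)b_0)$.
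\item Class $j\ge1$ contains the sentences of color $j$ with $c_i\le b_j$, and has $a_i=1$.
\end{itemize}
By Lemma~\ref{lem:round}, rounding a point of $\X(b)$ spends at most $b_j$ on class $j$ for every $j\ge0$. The outcome is therefore feasible. Write $\Psi(b)=\max_{\X(b)}F$, which is non-decreasing in $b$.

\paragraph{Search.}
We build a tree whose nodes are admissible vectors $b$, each stored with an estimate $v(b)$ from Algorithm~\ref{alg:ascent} at accuracy $\zeta$. The root is $b=0$. Given a node $b$ and a slot $j$, call an integer $t$ \emph{successful} if the call with $b_j$ replaced by $t$ returns an estimate of at least $v(b)+\zeta\Lambda$.

Let $t_{\max}$ be the largest admissible value of coordinate $j$. If $t_{\max}=b_j$ or $t_{\max}$ is unsuccessful, slot $j$ produces no child. Otherwise, binary search between $b_j$ and $t_{\max}$ finds a successful $t$ such that $t-1$ is unsuccessful or equals $b_j$. This value defines a child, which keeps the estimate that made it successful.

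We explore the tree to depth $D=\lceil1/\zeta\rceil+1$. We do so for every $b_0$ and for $\lceil2(J/\eps)^J\log(1/\delta)\rceil$ independent colorings, where $\delta$ is a failure parameter.

\begin{lemma}\label{lem:slot}
Let $\Lambda\ge2\OPT$, and let $b\le b^*$ be admissible with $\Psi(b)\le\Psi(b^*)-\eps\Lambda$. Then, for some $j\ge1$, raising $b_j$ alone to $b_j^*$ increases $\Psi$ by at least $2\zeta\Lambda$.
\end{lemma}

\begin{proof}
Let $x$ and $x^*$ maximize $F$ over $\X(b)$ and $\X(b^*)$, respectively. Split $x^*-x=d_0+\dots+d_J$ by color. Concavity gives $\nabla F(x)\cdot(x^*-x)\ge\eps\Lambda$. Since $x+d_0\in\X(b)$, optimality of $x$ gives $\nabla F(x)\cdot d_0\le0$. So $\nabla F(x)\cdot d_j\ge\eps\Lambda/J$ for some $j\ge1$.

For $t\in[0,1]$, the point $x+td_j$ is feasible once $b_j$ is raised to $b_j^*$. We have $\|d_j\|_1\le2$. By Lemma~\ref{lem:concave} and~\eqref{eq:single}, the Hessian entries of $F$ are at most $\Lambda/\eps$ in absolute value. Hence
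\[
F(x+td_j)-F(x)\ge t\eps\Lambda/J-2t^2\Lambda/\eps.
\]
At $t=\eps^2/(4J)$, the right side equals $\eps^3\Lambda/(8J^2)=2\zeta\Lambda$.
\end{proof}

\begin{lemma}\label{lem:search}
Let $O'$ be a feasible set of retained sentences, and let $\Lambda\ge2\OPT$. With probability at least $1-\delta$, the colorings are such that, whenever all estimates are valid, some call satisfies~\eqref{eq:target}.
\end{lemma}

\begin{proof}
Fix chain weights for $\Ul$ on $O'$. Let $o_1,\dots,o_k$ be the $k=\min\{J,|O'|\}$ sentences of largest weight, and let $S$ be the rest of $O'$. Each member of $S$ has weight at most $\eps^2\Ul(O')$. One of the choices of $b_0$ satisfies $(1-\eps)c(S)\le b_0\le c(S)$. For this choice, at most $2/\eps$ members of $S$ cost more than $\eps b_0$, and their total weight is at most $2\eps\Ul(O')$.

With probability at least $(\eps/J)^J$, each $o_j$ receives color $j$. Independently, by Markov's inequality, the members of $S$ with nonzero color have total weight at most $2\eps\Ul(O')$ with probability at least $1/2$. So with probability at least $1-\delta$, some coloring has both properties. Fix such a coloring.

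Let $O''$ be $O'$ without the members of $S$ that cost more than $\eps b_0$ or have nonzero color. Then $\Ul(O'')\ge(1-4\eps)\Ul(O')$. Set $b_j^*=c_{o_j}$ for $j\le k$ and $b_j^*=0$ otherwise. The vector $b^*$ is admissible, and $(1-\eps)^2\one_{O''}\in\X(b^*)$. By Lemmas~\ref{lem:concave} and~\ref{lem:sharp},
\[
\Psi(b^*)\ge(1-\eps)^3\Ul(O'')-\ell(O'')\ge(1-7\eps)\Ul(O')-\ell(O').
\]

It remains to find a node with $\Psi(b)>\Psi(b^*)-\eps\Lambda$, since its estimate then satisfies~\eqref{eq:target} by Lemma~\ref{lem:ascent}. Suppose there is none. Consider a node $b\le b^*$ of depth less than $D$, and take $j$ from Lemma~\ref{lem:slot}. Then $b_j<b_j^*\le t_{\max}$. Every tested value $t\ge b_j^*$ returns an estimate of at least $\Psi(b)+\zeta\Lambda\ge v(b)+\zeta\Lambda$, so it is successful. The binary search therefore ends at some $t\le b_j^*$, and the child is again at most $b^*$.

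Starting from the root, whose estimate is at least $-\zeta\Lambda$, we obtain a node $b$ of depth $D$ with $v(b)\ge(D-1)\ze\Lambda\ge\Lambda$. But $v(b)\le\Psi(b)\le\Psi(b^*)-\eps\Lambda<\Lambda$ by~\eqref{eq:scale}. This is a contradiction.
\end{proof}

\section{Detailed Computational Complexity Analysis}\label{app:time}

We prove Lemma~\ref{lem:estimate} and then Theorem~\ref{thm:time}. Coverage and relevance contribute
\[
r_i+\sum_{w\in W_i}\omega_w\exp\Big(-\sum_{j:\,w\in W_j}x_j\Big)
\]
to $\partial_iP(x)$. These terms can be computed exactly for all $i$ in $O(M)$ time. All contributions are non-negative, so it suffices to estimate that of each kernel to relative accuracy $\eta$.

Fix a kernel with $M'$ nonzero entries, and ignore its zero vectors and unused coordinates. Let $A=I+\sum_jN_jz_jz_j^\top$ and $q_i=z_i^\top A^{-1}z_i\le\sigma$. We must estimate $\mu_i=\E\log(1+q_i)$. The inequality $\log(1+q)\ge q/(1+q)$ and Lemma~\ref{lem:moment} give
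\begin{equation}\label{eq:mu}
\mu_i\ge\frac{\E q_i}{1+\sigma}\ge\frac{\|z_i\|^2}{(1+\sigma)(1+n\sigma)}.
\end{equation}

\subsection{Sampling Stage}

Draw the multiplicities $N_j$. Let $Z$ be the matrix that contains the row $z_j^\top$ exactly $N_j$ times, and let $s=\sum_jN_j$ be its number of rows. Thus $A=I+Z^\top Z$. Draw independent standard Gaussian vectors $\xi$ and $\xi'$, and define
\[
H=I+ZZ^\top,\qquad\alpha=H^{-1}(Z\xi+\xi'),\qquad y=\xi-Z^\top\alpha=A^{-1}(\xi-Z^\top\xi').
\]
The last equality uses $I-Z^\top H^{-1}Z=A^{-1}$ and $Z^\top H^{-1}=A^{-1}Z^\top$. Given $N$, the vector $y$ is centered Gaussian with covariance $A^{-1}$. If $s=0$, we simply take $y=\xi$.

Otherwise, we approximate $y$ without forming $H$. Start with $\hat\alpha=0$ and $\hat y=\xi$. In each step, choose a row $Z_j$ uniformly at random and set
\[
\beta=\frac{Z_j\hat y+\xi'_j-\hat\alpha_j}{1+\|Z_j\|^2},\qquad\hat\alpha_j\gets\hat\alpha_j+\beta,\qquad\hat y\gets\hat y-\beta Z_j^\top.
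\]
This maintains $\hat y=\xi-Z^\top\hat\alpha$ and touches only the nonzero entries of one row. Write $\psi=\alpha-\hat\alpha$. Then $\beta=(H\psi)_j/H_{jj}$, and the step decreases $\psi^\top H\psi$ by $(H\psi)_j^2/H_{jj}$. Since $H\succeq I$ and $H_{jj}\le1+\sigma$, the expected decrease is at least $\psi^\top H\psi/(s(1+\sigma))$.

The initial value $\alpha^\top H\alpha$ has conditional mean $s$, because $Z\xi+\xi'$ has covariance $H$. Also $\|y-\hat y\|^2=\|Z^\top\psi\|^2\le\psi^\top H\psi$ and $\E s\le n$. For $L\ge1$, after $\lceil s(1+\sigma)L\rceil$ steps we therefore have
\begin{equation}\label{eq:solve}
\E\|y-\hat y\|^2\le ne^{-L}.
\end{equation}
The expected number of nonzero entries of $Z$ is at most $M'$, so the expected time is $O((1+\sigma)LM')$.

\subsection{Gradient Stage}

\paragraph{(a) An Unbiased Estimator.}
For one draw of $N$, take two independent exact vectors $y,y'$ as above, and an independent $\tau$ uniform on $(0,1]$. Put
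\[
t_i=\frac{(z_i^\top y)^2+(z_i^\top y')^2}{2},\qquad Y_i=\frac{1-e^{-\tau t_i}}{\tau}.
\]
Given $N$, the variable $t_i$ is exponential with mean $q_i$. Hence
\[
\E[Y_i\mid N]=\int_0^1\frac{q_i}{1+\tau q_i}\,d\tau=\log(1+q_i),
\]
and $\E Y_i=\mu_i$. Since $0\le Y_i\le t_i$, Lemma~\ref{lem:moment} and~\eqref{eq:mu} give $\E Y_i^2\le2\,\E q_i^2\le2(1+\sigma)^4\mu_i^2$.

Take the median of $O(\log(M/\delta))$ averages, each of $O((1+\sigma)^4/\eta^2)$ independent copies of $Y_i$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\delta/2$ the result is within $\eta\mu_i/4$ of $\mu_i$, for all sentences and kernels at once.

\paragraph{(b) The Error of the Solver.}
The map $t_i\mapsto Y_i$ is $1$-Lipschitz, and
\[
\big|(z_i^\top\hat y)^2-(z_i^\top y)^2\big|\le\|z_i\|^2\,\Gamma,\qquad\Gamma=\|y-\hat y\|\big(2\|y\|+\|y-\hat y\|\big).
\]
Since $\E\|y\|^2\le M$, inequality~\eqref{eq:solve} gives $\E\Gamma\le3Me^{-L/2}$. Choose $L=O(\log(M(1+\sigma)/(\eta\delta)))$ with a large enough constant. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every solve has $\Gamma\le\eta/(4(1+\sigma)(1+n\sigma))$.

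By~\eqref{eq:mu}, each copy of $Y_i$ then changes by at most $\eta\mu_i/4$, and so does the median of averages. Dividing the result by $1+\eta/2$ gives a value in $[(1-\eta)\mu_i,\mu_i]$. One pair of vectors yields all the $Y_i$ in $O(M')$ time. Summed over the kernels, the expected time is $\widetilde O((1+\sigma)^5M/\eta^2)$.

\paragraph{(c) The Function Value.}
Let $\phi(t)=P(tx)$, so that $\phi'(t)=\nabla P(tx)\cdot x$ is non-negative and non-increasing. Put $\tau_j=(1-\eta)^j$, and let $k=O(\eta^{-1}\log(n/\eta))$ be the first index with $\tau_k\le\eta/(2n)$. Since $\eta\tau_j=\tau_j-\tau_{j+1}=(1-\eta)(\tau_{j-1}-\tau_j)$,
\[
(1-\eta)\big(\phi(1)-\phi(\tau_k)\big)\le\sum_{j=1}^k\eta\tau_j\phi'(\tau_j)\le\phi(1).
\]
For every $i$, we have $P(x)\ge(1-e^{-x_i})u_i\ge x_iu_i/2$. Thus $\phi(\tau_k)\le\tau_k\sum_ix_iu_i\le\eta P(x)$. Using estimated gradients in the sum gives a value in $[(1-\eta)^3P(x),P(x)]$. Replacing $\eta$ by $\eta/3$ and dividing $\delta$ among the gradient calls completes the proof of Lemma~\ref{lem:estimate}.\qed

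\subsection{Overall Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Preprocessing and rounding take $O(M+n\log n)$ time. By Lemma~\ref{lem:estimate}, one call of Algorithm~\ref{alg:ascent} takes expected time $\widetilde O((1+\sigma)^5M/\eta^6)$.

With equal or small costs, $\eta=\eps^2/13$ and there are $O(\log n)$ calls. This gives $C_\eps=\eps^{-12}$.

In general, $1/\eta=\mathrm{poly}(1/\eps)$. There are $O(\log n)$ scales, $O(\eps^{-1}\log(2B))$ choices of $b_0$ and $\widetilde O((J/\eps)^J)$ colorings. Each search tree has at most $J^{D+1}$ nodes, and each node makes $O(J\log(2B))$ calls. Since $J$ and $D$ are polynomial in $1/\eps$, this gives $C_\eps=2^{\mathrm{poly}(1/\eps)}$.
\end{proof}

\end{document}
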